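\documentclass[conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\BI}{\mathcal{B}^{S}_{I}}
\newcommand{\BII}{\mathcal{B}^{S}_{II}}
\newcommand{\CI}{\mathcal{C}_{I}}
\newcommand{\CII}{\mathcal{C}_{II}}
\newcommand{\av}{\operatorname{av}}
\allowdisplaybreaks
\begin{document}
\sloppy

\title{Optimal Secure Exact Repair with $k=d$: The Type-II Capacity and Tight Type-I Converses for Arbitrary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $(n,k,d)$ distributed storage systems with $k=d$, exact repair, storage $\alpha$ per node and repair bandwidth $\beta$ per helper. A wiretapper observes either the stored data (Type-I) or the repair data (Type-II) of $l$ nodes. No linearity is assumed of the code.

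For the Type-II wiretapper, we determine the secrecy capacity for all $n>d>l\geq 1$ and all $(\alpha,\beta)$. It is attained by space sharing among secure determinant codes. For the Type-I wiretapper, we prove the corresponding statement in the following ranges of $\mu=d\beta/\alpha$: for $\mu\leq 2$ and $\mu\geq 2l-1$, whatever $d$ is; for all $\mu\geq l$ when $d\geq l(l+5)/2-1$; and for every integer $\mu$ when $d\geq l^4$. Thus every Type-I secure determinant code is optimal among all codes when $d\geq l^4$, and the whole Type-I tradeoff is determined for $l=2$, $d\geq 6$. The other Type-I ranges and the case $k<d$ are not settled here.

The Type-II converse reduces the secure problem to the problem without secrecy by Slepian--Wolf coding of the repair data. The Type-I converses rest on a one-parameter family of inequalities for the Gray--Wyner region of the messages sent by one helper.
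\end{abstract}

\section{Introduction}
An $(n,k,d)$ distributed storage system (DSS) spreads a file over $n$ nodes of size $\alpha$. Any $k$ nodes suffice to read the file, and a lost node is rebuilt from $d$ helpers that send $\beta$ units each. Dimakis \emph{et al.} \cite{Dimakis} found the tradeoff between $\alpha$ and $\beta$ when the new node may differ from the lost one. Under \emph{exact} repair the two must be identical, and the tradeoff is then worse in general \cite{Tian433}. For $k=d$, Tian \cite{TianKD} recently proved that the layered codes of \cite{Layered} and the determinant codes of \cite{Determinant} give the exact-repair tradeoff among all codes, linear or not.

Secrecy in a DSS was first studied by Pawar \emph{et al.} \cite{Pawar}. If $l$ nodes are compromised, the size of a secure file obeys the cut-set bound
\begin{align}\label{cutset}
\mathcal{B}^S\leq \sum_{i=l}^{k-1}\min(\alpha,(d-i)\beta).
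\end{align}
This bound is attained at the minimum bandwidth regenerating (MBR) point $\alpha=d\beta$ \cite{Shah}. Tandon, Amuru, Clancy and Buehrer \cite{Tandon} asked for the entire secure tradeoff under exact repair. They considered a Type-I wiretapper, who reads stored data, and a Type-II wiretapper, who reads repair data. They solved both problems for systems with $n\leq 4$, and for the $(n,n-1,n-1)$-DSS with $l=n-2$. In each of their cases the MBR point was the only efficient point against a Type-II wiretapper.

Shao \emph{et al.} \cite{Shao} then built secure layered codes and showed that the $(7,6,6)$-DSS with $l=1$ has two Type-II corner points. Ye \emph{et al.} \cite{Ye} proved that, for $k=d=n-1$, there is a single corner point exactly when $l\geq (d-1)/4$. Elmahdy, Kleckler and Mohajer \cite{Elmahdy} constructed secure determinant codes of both types for every $n>d=k$ and proved them optimal within the class of determinant codes. They left optimality among all codes as an open problem for each type \cite[Remarks 3 and 4]{Elmahdy}.

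To see what is at stake, take the $(13,12,12)$-DSS with one Type-II node. The constructions above achieve
\[
(\alpha,\beta,\mathcal{B}^S)=(12,1,66),\quad (66,11,440),\quad (220,55,1485).
\]
The storage per secure symbol falls from $2/11$ to $3/20$ and then to $4/27$. Later codes in the family are worse, because their larger downloads reveal too much. Can some other code go below $4/27$? The answer is no, even with unlimited bandwidth, and these three codes generate the whole tradeoff.

Our contributions, all for $k=d$ and arbitrary codes, are the following.
\begin{enumerate}
\item We determine the Type-II secrecy capacity for all parameters. In particular we find the least storage that secure repair allows.
\item We determine the Type-I secrecy capacity on the first segment of the tradeoff and on a range of segments next to the minimum storage point. For $l\geq2$ and $d\geq l(l+5)/2-1$, this covers all but $l-2$ of the $d-1$ segments.
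\item For $d\geq l^4$, we prove that every Type-I secure determinant code is optimal at its own $(\alpha,\beta)$.
\end{enumerate}

Section~\ref{Model} sets up the model and Section~\ref{Results} states the theorems. Section~\ref{Intuition} proves the Type-II converse and explains the Type-I converses, whose proofs are in the Appendix. Section~\ref{Ach} gives the matching codes, and Section~\ref{Concl} concludes.

\section{System Model}\label{Model}
Throughout, $n>d=k>l\geq 1$ and $N=d+1$. We write $[m]=\{1,\ldots,m\}$ and $x^+=\max(x,0)$, and we set $\binom{a}{b}=0$ unless $0\leq b\leq a$. All random variables take finitely many values.

A code consists of a file $F$, node contents $W_1,\ldots,W_n$, and repair messages. The contents may depend on random keys as well as on $F$. We require
\begin{align}
H(W_i)\leq\alpha,\qquad H(F|W_K)=0\quad\text{for every set $K$ of $k$ nodes}.
\end{align}
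For every node $j$ and every set $D$ of $d$ other nodes, each $i\in D$ sends a message $S_{ij}$, which may depend on $D$. The messages satisfy
\begin{align}
H(S_{ij}|W_i)=0,\qquad H(S_{ij})\leq\beta,\qquad H\big(W_j\,\big|\,(S_{ij})_{i\in D}\big)=0.
\end{align}

\subsection{Adversarial Models}
\begin{itemize}
\item Type-I security means that $I(F;W_L)=0$ for every set $L$ of $l$ nodes.
\item Type-II security means that, for every set $L$ of $l$ nodes, $F$ is independent of the collection of all repair messages sent to nodes in $L$.
\end{itemize}
The secrecy capacities $\BI(\alpha,\beta)$ and $\BII(\alpha,\beta)$, for $\alpha,\beta>0$, are the suprema of $H(F)/T$ over all $T>0$ and all codes of the respective type with budgets $(T\alpha,T\beta)$. Our upper bounds are homogeneous, so we prove them with $T=1$.

\subsection{Repair Systems}
\begin{Def}
A \emph{repair system} on $\nu\geq2$ nodes is a tuple $W=(W_1,\ldots,W_\nu)$ with any joint distribution, together with messages $S_{ij}$ for $i\neq j$. Each $S_{ij}$ is a function of $W_i$, and each $W_j$ is a function of $U_j=(S_{ij})_{i\neq j}$.
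\end{Def}

In the converses we keep only $N$ nodes of a code and repair each of them from the other $d$. This gives a repair system $W$ that determines $F$. Hence, for every $L\subset[N]$ of size $l$,
\begin{align}\label{start}
H(F)\leq H(W|W_L)\quad\text{(Type-I)},\qquad H(F)\leq H(W|U_L)\quad\text{(Type-II)}.
\end{align}
We use the following fact repeatedly. Let $L$ be any set of at most $N-2$ nodes, and condition on a value of $W_L$ or of $U_L$. The messages sent by $L$ become constants, so the nodes outside $L$ again form a repair system.

\section{Main Results}\label{Results}
For integers $\nu\geq2$ and $w\geq1$, let
\begin{align}
A_w(\nu)=\binom{\nu-1}{w-1},\qquad B_w(\nu)=\binom{\nu-2}{w-2},\qquad M_w(\nu)=(w-1)\binom{\nu}{w}.
\end{align}
These are the storage, bandwidth and file size of the layered code that places a single parity check code on each $w$-subset of $\nu$ nodes. Call $(x_2,\ldots,x_N)\geq 0$ \emph{feasible} if $\sum_w x_wA_w(N)\leq\alpha$ and $\sum_w x_wB_w(N)\leq\beta$. Define
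\begin{align}
\CII(\alpha,\beta)&=\max_{x\text{ feasible}}\ \sum_{w}x_w\,M_w(N-l),\\
\CI(\alpha,\beta)&=\max_{x\text{ feasible}}\ \sum_{w}x_w\left[M_w(N)-lA_w(N)+\binom{l}{w}\right].
\end{align}
These file sizes are achievable by \cite{Elmahdy}; see Section~\ref{Ach}. Our contribution is the converses.

\begin{Theo}\label{ThII}
For the $(n,d,d)$-DSS with $n>d>l\geq1$, and for all $\alpha,\beta>0$,
\begin{align}
\BII(\alpha,\beta)=\CII(\alpha,\beta).
\end{align}
\end{Theo}

\begin{Cor}\label{CorMin}
Let $w^*$ be the least integer $w\geq2$ with $lw^2+w\geq d+1$. Only the layer sizes $w\leq w^*$ are needed in Theorem~\ref{ThII}. Whatever its bandwidth, a Type-II secure $(n,d,d)$ code satisfies
\begin{align}
\alpha\geq \frac{\binom{d}{w^*-1}}{(w^*-1)\binom{d+1-l}{w^*}}\,H(F),
\end{align}
and equality is achievable.
\end{Cor}

Both statements are proved in Section~\ref{Intuition}. The case $w^*=2$ is the single-corner range of \cite{Ye}.

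For the Type-I results, put $\mu=d\beta/\alpha$. The code with layer size $w$ has $\mu=w-1$. We call the ranges between consecutive integers in $[1,d]$ the \emph{segments} of the tradeoff.

\begin{Theo}\label{ThSeg}
For the $(n,d,d)$-DSS with $n>d>l\geq1$, we have $\BI(\alpha,\beta)=\CI(\alpha,\beta)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\mu\leq2$;
\item[(b)] $\mu\geq\min(2l-1,d)$;
\item[(c)] $\mu\geq l$ and $d\geq l(l+5)/2-1$.
\end{enumerate}
\end{Theo}

The proof is in Section~\ref{AppSeg}. For $l=1$ the theorem covers every $\mu$. That case also follows directly from \cite{TianKD}, and it contains the bound $(\alpha+6\beta)/3$ of \cite{Tandon} for the $(4,3,3)$-DSS. For $l=2$ and $d\geq6$, the theorem again covers every $\mu$.

The harder range is $2<\mu<l$. There a whole layer fits inside the wiretapped set, so the nodes read by the wiretapper are dependent in the codes that we must match.

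\begin{Theo}\label{ThCorner}
For the $(n,d,d)$-DSS with $n>d>l\geq1$ and $d\geq l^4$, we have $\BI(\alpha,\beta)=\CI(\alpha,\beta)$ whenever $\mu$ is an integer. Explicitly, for $m=1,\ldots,d$,
\begin{align}
\BI\left(\binom{d}{m},\binom{d-1}{m-1}\right)=(d-l)\binom{d}{m}-\binom{d}{m+1}+\binom{l}{m+1}.
\end{align}
\end{Theo}

The proof is in Section~\ref{AppCorner}.

\begin{remark}
{\em Theorems~\ref{ThSeg} and \ref{ThCorner} fall short of the full Type-I tradeoff. Even for $d\geq l^4$, they do not cover non-integer $\mu$ with $2<\mu<l$.}
\end{remark}

\section{Proof of Theorem~\ref{ThII} and Intuition behind Converse Proofs}\label{Intuition}
We start from the following result of Tian \cite[Sec.~4.3]{TianKD}, which holds for every joint distribution.

\begin{Lem}[\cite{TianKD}]\label{LemTian}
In a repair system on $\nu$ nodes, for every integer $1\leq w\leq\nu-1$,
\begin{align}
\binom{w+1}{2}H(W)\leq\binom{w}{2}\sum_iH(W_i)+\frac12\sum_{i\neq j}H(S_{ij}).
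\end{align}
\end{Lem}

This bounds from below what the helpers \emph{send}. For secrecy we must bound from below what the new node \emph{learns}, namely $H(U_j)$, and this can be smaller. Distributed compression removes the difference.

\begin{Lem}\label{LemJoint}
In a repair system on $\nu$ nodes, for every integer $1\leq w\leq\nu-1$,
\begin{align}
\binom{w+1}{2}H(W)\leq\binom{w}{2}\sum_iH(W_i)+\frac12\sum_jH(U_j).
\end{align}
\end{Lem}

\begin{IEEEproof}
Fix $\epsilon\in(0,1)$ and take $T$ independent copies of the system. For each $j$, choose a corner point $(R_{ij})_{i\neq j}$ of the Slepian--Wolf region of $U_j$, so that $\sum_{i\neq j}R_{ij}=H(U_j)$. By \cite{SW}, for large $T$ there are functions $S'_{ij}$ of $S_{ij}^T$, with at most $2^{T(R_{ij}+\epsilon)}$ values, and decoders that estimate $U_j^T$ from $(S'_{ij})_{i\neq j}$. They can be chosen so that the event $\mathcal{E}$ that all $\nu$ decoders are correct has probability $p\geq1-\epsilon$.

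Conditioned on $\mathcal{E}$, the contents $W_i^T$ and the messages $S'_{ij}$ form a repair system. Apply Lemma~\ref{LemTian} to it and multiply by $p$. With $\mathcal{W}$ the alphabet of $W$, we have
\begin{gather*}
pH(W^T|\mathcal{E})\geq TH(W)-1-\epsilon T\log|\mathcal{W}|,\\
pH(W_i^T|\mathcal{E})\leq TH(W_i),\qquad pH(S'_{ij}|\mathcal{E})\leq T(R_{ij}+\epsilon).
\end{gather*}
Divide by $T$, let $T\to\infty$, and then let $\epsilon\to0$.
\end{IEEEproof}

The case $w=2$ of Lemma~\ref{LemJoint} is implicit in \cite[Lemma 1]{Ye}. The idea of exposing the wiretapped nodes one at a time, which we use next, also appears there.

\subsection{Exposing One Node at a Time}
Consider the repair system on $N$ nodes obtained from a Type-II secure code. Let $\av$ denote the average over all sets $L$ of size $u$ and all distinct $i,j\notin L$. For $0\leq u\leq l$, put
\[
f_u=\av H(W|U_L),\qquad a_u=\av H(W_i|U_L),\qquad b_u=\frac{\av H(U_j|U_L)}{d-u}.
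\]
Then $a_0\leq\alpha$, $b_0\leq\beta$ and $f_0\leq d\alpha$. By \eqref{start}, $H(F)\leq f_l$. For $u<l$ we have
\begin{align}\label{dyn}
f_{u+1}=f_u-(d-u)b_u,\qquad a_{u+1}\leq a_u-b_u.
\end{align}
The first relation is the chain rule. For the second,
\[
a_u-a_{u+1}=\av I(W_i;U_j|U_L)\geq\av H(S_{ij}|U_L)\geq b_u,
\]
because only $d-u$ of the messages in $U_j$ remain random given $U_L$. Applying Lemma~\ref{LemJoint} given each value of $U_L$ and averaging, we obtain
\begin{align}\label{cond}
\binom{w+1}{2}f_u\leq\binom{w}{2}\nu a_u+\binom{\nu}{2}b_u,\qquad \nu=N-u,\quad 1\leq w\leq\nu-1.
\end{align}

The layered parameters obey matching identities. For $\nu\geq3$,
\begin{align}\label{pascal}
M_v(\nu-1)=M_v(\nu)-(\nu-1)B_v(\nu),\qquad A_v(\nu-1)=A_v(\nu)-B_v(\nu).
\end{align}
Since $\nu A_v(\nu)=v\binom{\nu}{v}$ and $\binom{\nu}{2}B_v(\nu)=\binom{v}{2}\binom{\nu}{v}$, we also have
\begin{align}\label{slack}
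\binom{w}{2}\nu A_v(\nu)+\binom{\nu}{2}B_v(\nu)-\binom{w+1}{2}M_v(\nu)=\binom{\nu}{v}\frac{(v-w)(v-w-1)}{2}.
\end{align}

\subsection{Comparison with Layered Codes}
Call $x=(x_1,\ldots,x_N)\geq0$ \emph{adjacent} if it is supported on at most two consecutive indices. Write $A_x(\nu)=\sum_vx_vA_v(\nu)$, and define $B_x$ and $M_x$ in the same way. The index $v=1$ represents unused storage.

\begin{Lem}\label{LemLower}
Let $x$ be adjacent, let $2\leq\nu\leq N$, and let $0\leq f\leq M_x(\nu)$. There is an adjacent $y$ supported on $[\nu]$ with
\[
M_y(\nu)=f,\qquad A_y(\nu)=A_x(\nu),\qquad A_y(N)\leq A_x(N),\qquad B_y(N)\leq B_x(N).
\]
\end{Lem}

\begin{IEEEproof}
First delete the entries with $v>\nu$, which contribute nothing to $A_x(\nu)$ or $M_x(\nu)$. Call $x_vA_v(\nu)$ the share of index $v$. Move share continuously from the highest occupied index to the one below it, and repeat until all of it is at index $1$. The vector stays adjacent and $A_x(\nu)$ stays constant. On $1\leq v\leq\nu$, the ratios
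\[
\frac{A_v(N)}{A_v(\nu)}=\prod_{s=1}^{v-1}\frac{N-s}{\nu-s},\qquad \frac{B_v(N)}{A_v(\nu)}=\frac{v-1}{N-1}\cdot\frac{A_v(N)}{A_v(\nu)}
\]
are nondecreasing in $v$. Hence $A_x(N)$ and $B_x(N)$ never increase. Meanwhile $M_x(\nu)$ moves continuously to $0$, and we stop when it equals $f$.
\end{IEEEproof}

We now construct, for $u=0,\ldots,l$, an adjacent vector $x=x^{(u)}$ supported on $[N-u]$ such that
\begin{align}\label{inv}
f_u=M_x(N-u),\qquad a_u\leq A_x(N-u),\qquad A_x(N)\leq\alpha,\qquad B_x(N)\leq\beta.
\end{align}
The first two conditions imply
\begin{align}\label{blow}
b_u\geq B_x(N-u).
\end{align}
Indeed, choose $w\leq N-u-1$ so that $\{w,w+1\}$ contains the support of $x$. The right side of \eqref{slack} vanishes at both indices, and comparison with \eqref{cond} gives \eqref{blow}.

For $u=0$, apply Lemma~\ref{LemLower} with $\nu=N$ and $f=f_0$ to the vector whose only nonzero entry is $x_N=\alpha$. This is allowed because $f_0\leq d\alpha=\alpha M_N(N)$. It gives the first three conditions in \eqref{inv}. The fourth follows from \eqref{blow} and $b_0\leq\beta$.

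Given $x=x^{(u)}$ with $u<l$, combine \eqref{dyn}, \eqref{pascal} and \eqref{blow} to get
\[
f_{u+1}\leq M_x(N-u-1),\qquad a_{u+1}\leq A_x(N-u-1).
\]
Lemma~\ref{LemLower} with $\nu=N-u-1$ and $f=f_{u+1}$ then produces $x^{(u+1)}$.

The vector $x^{(l)}$ without its first entry is feasible, and $M_1=0$. Therefore
\[
H(F)\leq f_l=M_{x^{(l)}}(N-l)\leq\CII(\alpha,\beta),
\]
which is the converse part of Theorem~\ref{ThII}.

For Corollary~\ref{CorMin}, let $r_w=M_w(N-l)/A_w(N)$. For $2\leq w\leq N-l$,
\[
\frac{r_{w+1}}{r_w}=\frac{w^2(N-l-w)}{(w^2-1)(N-w)},
\]
and this exceeds $1$ exactly when $lw^2+w<N$. So $r_w$ is largest at $w^*$, and $\CII\leq r_{w^*}\alpha$, with equality for the code of layer size $w^*$. The ratio $B_w(N)/A_w(N)$ increases with $w$. Any larger layer size can therefore be replaced by $w^*$ at equal storage without loss.

\subsection{Intuition for the Type-I Converses}
Since $H(W|W_L)=H(W)-H(W_L)$, a code gains Type-I secrecy from dependence among $l$ nodes. A converse must show that extra dependence of this kind costs at least as much in $H(W)$ as it gains. The argument above does not apply, because conditioning on $W_L$ turns layers of one size into layers of many sizes.

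Our approach rests on the following observation. If a few nodes reveal extra information about another node, then on average they reveal it about each of the remaining nodes, of which there are about $d$. The cost is thus multiplied by roughly $d$, while the gain is not.

To turn this into a proof we need to track how the messages of one helper overlap. We do so with a function $G_\tau$ of a real parameter $\tau$. Integer values of $\tau$ give Theorem~\ref{ThSeg}. At a corner point the layered code is also extremal for fractional $\tau$. This yields a stability estimate for nearly optimal codes, from which Theorem~\ref{ThCorner} follows.

\section{Achievability Proofs}\label{Ach}
We use the secure determinant codes of \cite{Elmahdy}, whose mode $m$ is our $w-1$. They exist for every $n>d$ over any field $\mathbb{F}_q$ with $q>n$. They store $A_w(N)$ symbols per node and send $B_w(N)$ symbols per helper.

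\subsection{Achievability under Type-II security constraint}
By \cite[Theorem 2]{Elmahdy}, for $2\leq w\leq N-l$ there is such a code with a Type-II secure file of $(w-1)\binom{N-l}{w}=M_w(N-l)$ symbols. For $n=N$ these parameters were first achieved in \cite{Shao}. In the layered picture, the wiretapper learns every layer that meets $L$, and $M_w(N-l)$ counts what is left.

Given a feasible $x$, take $\lfloor Tx_w/\log q\rfloor$ copies of the $w$th code, with independent files and keys, and let $T\to\infty$. This proves $\BII\geq\CII$.

\subsection{Achievability under Type-I security constraint}
By \cite[Theorem 1]{Elmahdy}, for $2\leq w\leq N$ there is such a code with a Type-I secure file of
\[
(d-l)\binom{d}{w-1}-\binom{d}{w}+\binom{l}{w}=M_w(N)-lA_w(N)+\binom{l}{w}
\]
symbols. The same space sharing proves $\BI\geq\CI$.

\section{Conclusion}\label{Concl}
For $k=d$, the Type-II question raised in \cite{Tandon} now has a complete answer: space sharing among secure determinant codes is optimal among all codes. For a Type-I wiretapper, the same holds in the ranges of Theorems~\ref{ThSeg} and \ref{ThCorner}. These include the operating points of all the determinant codes once $d\geq l^4$.

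The other Type-I ranges and the case $k<d$ are not resolved by our arguments. When $k<d$ there is an added difficulty: $k$ nodes must determine the file, but they need not determine all of the stored data.

\section{Appendix}
\subsection{An Inequality of Real Order}\label{AppTool}
For a node $i$ of a repair system, a set $J\not\ni i$ of destinations, and a real $\tau\geq0$, define
\begin{align}
G^i_\tau(J)=\inf_Z\Big\{\tau I(W_i;Z)+\sum_{j\in J}H(S_{ij}|Z)\Big\}.
\end{align}
The infimum is over all finite random variables $Z$ jointly distributed with $W_i$. This is a weighted sum rate for the Gray--Wyner problem \cite{GW} of the messages $(S_{ij})_{j\in J}$. It has three elementary properties.
\begin{itemize}
\item[(G1)] $0\leq G^i_\tau(J)\leq\min\big(\tau H(W_i),\sum_{j\in J}H(S_{ij})\big)$. Take $Z=W_i$, or $Z$ constant.
\item[(G2)] It is concave in $\tau$, being an infimum of affine functions.
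\item[(G3)] Its average over the conditional laws given any variable $Y$ is at most its unconditional value. Indeed, generating $Z$ from $W_i$ by a fixed channel gives $I(W_i;Z|Y)\leq I(W_i;Z)$ and $H(S_{ij}|Z,Y)\leq H(S_{ij}|Z)$.
\end{itemize}

\begin{Lem}\label{LemStep}
In a repair system on $\nu$ nodes, for every real $\tau\geq1$,
\begin{align}
\tau H(W)+\sum_{i=1}^{\nu-1}G^i_{\tau-1}([i-1])\leq(\tau-1)\sum_{i=1}^{\nu-1}H(W_i)+\sum_{i=1}^{\nu}G^i_\tau([i-1]).
\end{align}
\end{Lem}

The statement is an entropy analogue, for real $\tau$, of Tian's ordered repair inequality for the lifted ranks of linear codes \cite[Prop.~1]{TianLin}. The proof uses Duursma's ordered repair bound \cite{Duursma} and the conditionally independent sampling of \cite{TianKD}.

\begin{IEEEproof}
For each $i$, fix any channel from $W_i$ to a variable $Z_i$. Run these channels independently given $W$, and let $Z=(Z_1,\ldots,Z_\nu)$. Then
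\begin{align}\label{count}
H(W|Z)\geq H(W)-\sum_iI(W_i;Z_i).
\end{align}
Put $V_i=(W_1,\ldots,W_{i-1},Z)$ and $Y_j=(S_{ij})_{i>j}$. The pair $(V_j,Y_j)$ determines $W_j$, so
\[
H(W_j|V_j)=H(Y_j|V_j)-H(Y_j|V_j,W_j)\leq\sum_{i>j}\big[H(S_{ij}|Z_i)-H(S_{ij}|V_i)\big].
\]
For the second term we expanded $H(Y_j|V_j,W_j)$ in increasing order of $i$. We then used that $V_i$ determines $V_j$, $W_j$ and all $S_{i'j}$ with $j<i'<i$. Summing over $j$ gives
\begin{align}\label{ordered}
H(W|Z)+\sum_{j<i}H(S_{ij}|V_i)\leq\sum_{j<i}H(S_{ij}|Z_i).
\end{align}
Next, $H(W_\nu|V_\nu)=0$, so the chain rule gives
\[
\sum_{i<\nu}I(W_i;V_i)=\sum_{i<\nu}H(W_i)-H(W|Z).
\]
Use $V_i$ as the auxiliary variable in $G^i_{\tau-1}([i-1])$. With \eqref{ordered}, this yields
\[
\sum_{i<\nu}G^i_{\tau-1}([i-1])\leq(\tau-1)\sum_{i<\nu}H(W_i)-\tau H(W|Z)+\sum_{j<i}H(S_{ij}|Z_i).
\]
Now insert \eqref{count} and take the infimum over the channels.
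\end{IEEEproof}

\subsubsection{Averaged form}
Consider the repair system on $N$ nodes obtained from a Type-I secure code. Averaging over all sets $L$ of size $z$ and all $i\notin L$, put
\[
\Gamma_z=\av H(W|W_L),\qquad u_z=\av H(W_i|W_L)=\Gamma_z-\Gamma_{z+1}.
\]
The sequence $u_z$ is nonincreasing, $u_0\leq\alpha$, and $H(F)\leq\Gamma_l$ by \eqref{start}.

Let $G^{(z)}_\tau(h)$ be the value of $G^i_\tau(J)$ under the conditional law given $W_L$, averaged over the value of $W_L$ and over all disjoint $L,\{i\},J$ with $|L|=z$ and $|J|=h$. Write $G_\tau=G^{(0)}_\tau$. By (G1) and (G3),
\begin{align}\label{mono}
G^{(z)}_\tau(h)\leq\min(\tau u_z,h\beta),\qquad G^{(z+1)}_\tau(h)\leq G^{(z)}_\tau(h)\quad(h\leq N-z-2).
\end{align}
Apply Lemma~\ref{LemStep} given $W_L$, and average over $L$ and over the orderings of the other nodes. For $z\leq N-2$ and $\tau\geq1$ we obtain
\begin{align}\label{master}
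\tau\Gamma_z+\sum_{h=0}^{N-z-2}G^{(z)}_{\tau-1}(h)\leq(\tau-1)(N-z-1)u_z+\sum_{h=0}^{N-z-1}G^{(z)}_\tau(h).
\end{align}

We need two consequences. Taking $z=0$ and adding $G_{\tau-1}(d)\leq(\tau-1)\alpha$ gives
\begin{align}\label{level}
\tau\Gamma_0+\sum_{h=0}^{d}G_{\tau-1}(h)\leq(\tau-1)N\alpha+\sum_{h=0}^{d}G_\tau(h).
\end{align}
Adding the cases $\tau=1$ and $\tau=2$ of \eqref{master}, and using \eqref{mono}, gives
\begin{align}\label{three}
3\Gamma_z\leq(N-z)(\Gamma_z-\Gamma_{z+1})+\sum_{h=0}^{N-z-1}G_2(h).
\end{align}

\subsubsection{Reference values}
Fix $2\leq w\leq N$, and let $\alpha=A_w(N)$ and $\beta=B_w(N)$. Define
\[
\widehat\Gamma_z=\sum_{\Lambda\subseteq[N],\,|\Lambda|=w}\big(|\Lambda\setminus[z]|-1\big)^+,\qquad
\widehat G_\tau(h)=\sum_{\Theta\subseteq[d],\,|\Theta|=w-1}\min\big(\tau,|\Theta\cap[h]|\big).
\]
Then $\widehat\Gamma_l=M_w(N)-lA_w(N)+\binom{l}{w}$ is the secure file size that we must match. We record three facts.
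\begin{itemize}
\item[(R1)] $\widehat G_\tau(h)$ is affine in $\tau$ between consecutive integers. It equals $h\beta$ if $\tau\geq\min(h,w-1)$. Also $\widehat G_\tau(d)=\tau\alpha$ if $\tau\leq w-1$.
\item[(R2)] The reference values satisfy \eqref{level} with equality for $1\leq\tau\leq w$, and they satisfy \eqref{three} with equality.
\item[(R3)] For integers $t\geq1$ and $1\leq h\leq d$, we have $h\widehat G_t(h-1)=(h-1-t)\widehat G_t(h)+t\widehat G_{t+1}(h)$.
\end{itemize}

Fact (R1) is immediate. For (R2), associate the index $h$ with node $i=z+h+1$, and let $\Theta$ run over the sets $\Lambda\setminus\{i\}$ with $i\in\Lambda$. Writing $v=|\Lambda\setminus[z]|$, this shows that
\[
\sum_{h=0}^{N-z-1}\widehat G_\tau(h)=\sum_\Lambda\sum_{s=0}^{v-1}\min(\tau,s).
\]
Equality in \eqref{level} now follows from
\[
\sum_{s=0}^{w-1}\big[\min(\tau,s)-\min(\tau-1,s)\big]=w-\tau=\tau(w-1)-(\tau-1)w.
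\]
In \eqref{three}, a set $\Lambda$ with $v\geq2$ contributes $3(v-1)$ to the left side. By symmetry it accounts for $v$ in the first term on the right, and it contributes $2v-3$ to the second. A set with $v\leq1$ contributes nothing.

For (R3), write the left side by symmetry as $\sum_\Theta\sum_{j\in[h]}\min(t,|\Theta\cap[h]\setminus\{j\}|)$. A set with $s=|\Theta\cap[h]|$ contributes $(h-1)s$ to both sides if $s\leq t$, and $ht$ to both sides if $s>t$.

\subsection{Proof of Theorem~\ref{ThSeg}: Segments}\label{AppSeg}
For $\mu\leq1$ and $\mu\geq d$, the cut-set bound \eqref{cutset} gives $\binom{d-l+1}{2}\beta$ and $(d-l)\alpha$ respectively. These values are attained with $w=2$ and $w=N$.

Now let $w-1\leq\mu\leq w$ with $2\leq w\leq d$. Then $(\alpha,\beta)$ is a nonnegative combination of the budgets of layer sizes $w$ and $w+1$. It suffices to find an upper bound on $\Gamma_l$ that is linear in $(\alpha,\beta)$ and is met with equality by the reference values of both sizes.

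\subsubsection{The first segment, $w=2$}
Insert $G_2(h)\leq h\beta$ into \eqref{three}. For $z=0$, use also $\Gamma_0=\Gamma_1+u_0$ and $u_0\leq\alpha$. We obtain
\[
3\Gamma_1\leq(N-3)\alpha+\binom N2\beta,\qquad (N-z)\Gamma_{z+1}\leq(N-z-3)\Gamma_z+\binom{N-z}{2}\beta\quad(1\leq z<l).
\]
All coefficients are nonnegative, because $z\leq l-1\leq N-3$. Chaining these inequalities gives a linear bound on $\Gamma_l$. By (R1) and (R2), every step is an equality for layer sizes $2$ and $3$. This proves (a).

\subsubsection{Segments with $w\geq l+1$}
Add \eqref{master} over $z=0,\ldots,w-1$ with $\tau=w-z$. By \eqref{mono}, the $G$ terms on the left at step $z$ dominate those on the right at step $z+1$. Using also $G_w(h)\leq h\beta$, we get
\begin{align}\label{summed}
\sum_{z=0}^{w-1}(w-z)\Gamma_z\leq\sum_{z=0}^{w-1}(w-z-1)(N-z-1)u_z+\binom N2\beta.
\end{align}
Put $\epsilon_j=u_{j-1}-u_j\geq0$, so that
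\begin{align}\label{eps}
u_z=u_0-\sum_{j=1}^{z}\epsilon_j,\qquad\Gamma_z=\Gamma_0-zu_0+\sum_{j=1}^{z}(z-j)\epsilon_j.
\end{align}
Shifting the index in the second summand shows that, for $0\leq j<w$,
\[
\sum_{z=j}^{w-1}\big[(w-z)(z-j)+(w-z-1)(N-z-1)\big]=(N-j)\sum_{z=j+1}^{w}(w-z)=(N-j)\binom{w-j}{2}.
\]
Hence \eqref{summed} becomes
\begin{align}\label{strong}
\binom{w+1}{2}\Gamma_0+\sum_{j=1}^{w-1}(N-j)\binom{w-j}{2}\epsilon_j\leq\binom w2Nu_0+\binom N2\beta.
\end{align}
This strengthens Tian's bound by a penalty for dependence among few nodes.

Suppose that
\begin{align}\label{criterion}
(N-j)\binom{w-j}{2}\geq\binom{w+1}{2}(l-j)\qquad\text{for }1\leq j<l.
\end{align}
Then \eqref{strong}, together with \eqref{eps} for $z=l$, gives
\begin{align}\label{facet}
\binom{w+1}{2}\Gamma_l\leq\left[\binom w2N-\binom{w+1}{2}l\right]\alpha+\binom N2\beta.
\end{align}
We could replace $u_0$ by $\alpha$ because $w-1\geq l$ and $N\geq w+1$ make the bracket nonnegative. Since $\binom lw=\binom l{w+1}=0$, identity \eqref{slack} shows that \eqref{facet} is an equality for layer sizes $w$ and $w+1$.

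It remains to check \eqref{criterion}. It is vacuous for $l=1$, so let $l\geq2$.

For (b), we have $w\geq2l\geq4$. Put $y=w-j$ and $c=w(w+1)$. Since $N-j\geq y+1$ and $l-j\leq y-w/2$, it suffices to show that $y^3-(c+1)y+cw/2\geq0$. The minimum over $y\geq0$ is $cw/2-2((c+1)/3)^{3/2}$, which is nonnegative if $16(c+1)^3\leq27c^2w^2$. This holds because $c+1\leq\frac{21}{20}c$ and $c\leq\frac54w^2$.

For (c), the ratio $\binom{w-j}{2}/\binom{w+1}{2}$ increases with $w$, so it suffices to take $w=l+1$. Then \eqref{criterion} reads $(N-j)(l+1-j)/2\geq\binom{l+2}{2}$. The left side is at least $N-l+1$. The hypothesis $d\geq l(l+5)/2-1$ says precisely that $N-l+1\geq\binom{l+2}{2}$.

\subsection{Proof of Theorem~\ref{ThCorner}: Corner Points}\label{AppCorner}
Let $\mu=w-1$ be an integer. For $l\geq2$ we have $l^4\geq l(l+5)/2-1$, so Theorem~\ref{ThSeg} covers $w\leq3$ and $w\geq l+1$. We may therefore assume that
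\[
4\leq w\leq l,\qquad N>l^4.
\]
Choose the unit of information so that $\alpha=A_w(N)$ and $\beta=B_w(N)$. Measure the code against the reference values by
\[
D_z=\widehat\Gamma_z-\Gamma_z,\qquad\Psi=D_0,\qquad g_\tau(h)=G_\tau(h)-\widehat G_\tau(h),\qquad E_\tau=\sum_{h=0}^dg_\tau(h).
\]
We must prove that $D_l\geq0$. By \eqref{mono} and (R1),
\begin{align}\label{signs}
g_\tau(h)\leq0\quad\text{if }\tau\geq\min(h,w-1),\qquad g_\tau(d)\leq0\quad\text{if }\tau\leq w-1.
\end{align}

\subsubsection{The totals $E_\tau$ are controlled by $\Psi$}
By \eqref{level} and (R2),
\begin{align}\label{Erec}
E_{\tau-1}\leq E_\tau+\tau\Psi\qquad(1\leq\tau\leq w).
\end{align}
Also $E_0=0$, and $E_\tau\leq0$ for $\tau\geq w-1$. Iterating \eqref{Erec} from $0$ to $w-1$ shows that $\Psi\geq0$. For integers $0\leq t\leq w-1$ and real $0\leq\theta\leq1$, the same iteration gives
\begin{align}\label{Ebounds}
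E_t\geq-\binom{t+1}{2}\Psi,\qquad E_{t+\theta}\leq\sum_{i=t+1}^{w-1}(i+\theta)\Psi.
\end{align}

Fix $\theta=2/N$. For integers $2\leq t\leq w-2$, define the concavity defect
\[
\kappa_t(h)=\frac{G_{t+\theta}(h)-G_t(h)}{\theta}-\big(G_{t+1}(h)-G_t(h)\big).
\]
It is nonnegative by (G2). By (R1) it is unchanged when $G$ is replaced by $g$. So \eqref{Ebounds} gives
\begin{align}\label{kappa}
\sum_{h=0}^d\kappa_t(h)=\frac{E_{t+\theta}-(1-\theta)E_t-\theta E_{t+1}}{\theta}\leq\left[\frac N2\binom w2+w\right]\Psi\leq\bar\kappa,\qquad\text{where }\bar\kappa=\frac{Nw^2}{4}\Psi.
\end{align}

\subsubsection{Removing one destination}
Let $|J|=h\geq2$. Use a single auxiliary variable $Z$ for all $h$ subsets of $J$ of size $h-1$. The total cost at order $t$ is
\[
ht\,I(W_i;Z)+(h-1)\sum_{j\in J}H(S_{ij}|Z).
\]
Taking the infimum and averaging, we get
\[
hG_t(h-1)\leq(h-1)\,G_{t+t/(h-1)}(h).
\]
Since $t/(h-1)\geq\theta$, concavity bounds the right side by $(h-1)G_t(h)+t\,(G_{t+\theta}(h)-G_t(h))/\theta$. Subtracting (R3), we obtain, for $2\leq t\leq w-2$ and $2\leq h\leq d$,
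\begin{align}\label{del}
h\,g_t(h-1)\leq(h-1-t)\,g_t(h)+t\,g_{t+1}(h)+t\,\kappa_t(h).
\end{align}
Apart from the defect, this has the form of the deletion inequality for linear codes in \cite[Lemma 3]{TianLin}, but with the opposite direction.

\subsubsection{Partial sums at order two}
Let $P_t=\sum_{h=0}^dg_t(h)^+$. For $h\geq t+1$ the coefficients in \eqref{del} are nonnegative, so \eqref{del} also holds for the positive parts. Sum it over $h=t+1,\ldots,d$. By \eqref{signs}, $g_t(h)^+$ vanishes for $h\leq t$ and for $h=d$. The sum therefore telescopes to
\[
(t+2)P_t\leq t\,(P_{t+1}+\bar\kappa).
\]
Since $P_{w-1}=0$, downward induction gives $P_t\leq t\bar\kappa$. In particular $P_3\leq3\bar\kappa$.

Now put $Q_j=\sum_{h<j}g_2(h)$. For $3\leq j\leq d$, sum \eqref{del} with $t=2$ over $h=3,\ldots,j$:
\[
3g_2(2)+4\sum_{h=3}^{j-1}g_2(h)-(j-3)g_2(j)\leq2P_3+2\bar\kappa\leq8\bar\kappa.
\]
Because $g_2(h)\leq0$ for $h\leq2$, the first two terms together are at least $4Q_j$. Also $g_2(j)=Q_{j+1}-Q_j$. Hence $(j+1)Q_j\leq(j-3)Q_{j+1}+8\bar\kappa$, and so
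\[
Q_j^+\leq Q_{j+1}^++\frac{8\bar\kappa}{j+1}.
\]
By \eqref{Ebounds}, $Q_N=E_2\leq\big(\binom w2-3\big)\Psi$. With $\eta=N/(N-l)$, it follows from \eqref{kappa} that
\begin{align}\label{Qbound}
Q_{N-z}+3\Psi\leq w^2\Big(\frac12+2\eta z\Big)\Psi\qquad(0\leq z<l).
\end{align}

\subsubsection{Completing the proof}
Subtracting the equality (R2) from \eqref{three} gives
\begin{align}\label{Drec}
D_{z+1}\geq\Big(1-\frac{3}{N-z}\Big)D_z-\frac{Q_{N-z}}{N-z}.
\end{align}
Let $\sigma_z=\eta^2w^2(z^2-z/2)/N$. Since $N>l^4$ and $l\geq4$, we have $\eta^{-2}\geq1-2l^{-3}\geq1-1/(2l)$. Together with $w\leq l$, this gives
\[
0\leq\sigma_z\leq\sigma_l\leq\eta^2\Big(1-\frac1{2l}\Big)\leq1\qquad(0\leq z\leq l).
\]
We claim that $D_z\geq(1-\sigma_z)\Psi$ for $0\leq z\leq l$. This is true for $z=0$. If it holds for some $z<l$, then \eqref{Drec} and \eqref{Qbound} give
\[
D_{z+1}\geq(1-\sigma_z)\Psi-\frac{Q_{N-z}+3\Psi}{N-z}\geq(1-\sigma_z)\Psi-\frac{\eta^2w^2}{N}\Big(2z+\frac12\Big)\Psi=(1-\sigma_{z+1})\Psi.
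\]
Hence $D_l\geq0$, that is,
\[
H(F)\leq\Gamma_l\leq\widehat\Gamma_l=M_w(N)-lA_w(N)+\binom lw.
\]
This matches Section~\ref{Ach} and proves Theorem~\ref{ThCorner}.

\end{document}
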